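# How strict can a revealed preference test be?

Claude

*Autonomous unpublished manuscript*

#### Abstract

An experimenter chooses $T$ budgets over $k+1$ goods in order to make it as unlikely as possible that uniformly random choices pass a revealed preference test. This paper determines how small that probability can be made. For GARP and WARP, the answer is $T^{-(k/(k+2)+o(1))T}$. The main result is the lower bound: whatever the prices, the consistent datasets contain a product of convex sets of at least this size. No design therefore improves on the exponent reached by drawing budgets at random. For the homothetic and quasi-linear tests, the infimum over all designs is exactly $1/T!$, for any number of goods.

**Keywords:** Revealed preference, Bronars power, experimental design, convex hull peeling

**JEL codes:** C14, C90, D11

## 1 Motivation

Passing a revealed preference test says little if the test is hard to fail. The usual yardstick, due to Bronars (1987), is the probability that a consumer with uniformly random budget shares is rejected. One minus this probability is the relative volume of the set of consistent datasets, also known as the area of the test (Selten, 1991; Beatty and Crawford, 2011). This volume depends on the budgets, and in an experiment the budgets can be chosen freely.

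Demuynck (2021) samples uniformly from the datasets that satisfy the Generalized Axiom of Revealed Preference (GARP). To prove that his Markov chain converges, he places a small box, a product of balls around the Cobb–Douglas dataset, inside the consistent region. The size of this box depends on the prices and can be arbitrarily small, even with two observations. This raises a question. How large a box does the region contain *for all* prices, and could a cleverly chosen set of budgets make the region itself much smaller than it usually is?

This paper answers both parts. With $T$ observations and $k+1$ goods, there is always a box of volume at least

$$\exp\Big(-\tfrac{k}{k+2}\,T\ln T-C\,T\sqrt{\ln T}\Big),$$

where $C$ depends only on $k$. For evenly spread prices, the entire GARP region is no larger, up to the error term. The same holds for the Weak Axiom (WARP). For the homothetic and quasi-linear axioms (HARP and QLRP), we find the exact infimum of the volume for every $T$.

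These results have three uses. First, they justify the practice of drawing budgets at random, as in Choi, Fisman, Gale, and Kariv (2007): lattices, clusters and fractal arrangements cannot improve the exponent. Second, they compare tests at their best. Transitivity does not change the optimal exponent, while homotheticity raises it to one. Finally, they bound the size of the rare event that a simulation of the Bronars power has to find.

The difficulty is that nothing is assumed about the prices. We reduce the problem to a statement in discrete geometry. From any $n$ points in $\mathbb R^d$ one can delete a vanishing fraction, after which *every* non-empty subset has a vertex whose normal cone has size at least $n^{-(d-1)/(d+1)-o(1)}$.

Apart from Demuynck (2021), the closest paper is Crawford and Tian (2026). They fix $T$, assume bounded and sufficiently dispersed price ratios, and show that the area of GARP tends to one as the number of goods grows. They also compare particular designs by simulation. We fix the number of goods and optimise over all designs. Gauthier, Malhotra, and Troccoli Moretti (2026) study the power of random budgets against smooth alternatives. Blundell, Browning, and Crawford (2003) gain power by adapting budgets to earlier choices, whereas our budgets are set in advance.

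In geometry, the exponent $(d-1)/(d+1)$ is familiar from lattice polytopes (Andrews, 1963) and from the convex layers of random points (Dalal, 2004; Calder and Smart, 2020). For arbitrary point sets, Dumitrescu and Tóth (2022) count the ways of removing vertices one at a time, and Eppstein (2025) removes the sharpest vertex greedily to find the subset with the bluntest angles. We know of no earlier version of our bound for arbitrary point sets or arbitrary prices.

Section 2 fixes notation. Section 3 states the results for GARP, and Section 4 turns to the other tests. Section 5 works through some examples. The proofs are collected in the Appendix.

## 2 Setting

There are $d=k+1\ge 2$ goods, labelled $0,\dots,k$. A *design* is a list $\mathbf p=(p_t)_{t\le T}$ of distinct price vectors in $\mathbb R^d_{++}$, with income normalised to one. A *dataset* specifies bundles $q_t\in\mathbb R^d_+$ with $p_t\cdot q_t=1$. Equivalently, it specifies share vectors $s_t$ in the unit simplex $\Delta^k$, where $s_{t,i}=p_{t,i}q_{t,i}$. Let $\phi$ be the uniform probability measure on $\Delta^k$ and let $\mu$ be its $T$-fold product.

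Write $t\,R\,v$ if $p_t\cdot q_v\le 1$, and $t\,P\,v$ if $p_t\cdot q_v<1$. GARP forbids cycles $t_1\,R\,t_2\cdots R\,t_m\,P\,t_1$, and it characterises utility maximisation (Afriat, 1967; Varian, 1982). Let $\Omega_{\rm GARP}\subseteq(\Delta^k)^T$ be the set of datasets that satisfy it. We are interested in

$$\mu^*_{\rm GARP}(T)=\inf_{\mathbf p}\ \mu(\Omega_{\rm GARP}),$$

and we use the same notation for the other tests. Throughout,

$$\beta=\frac{k}{k+2}=\frac{d-1}{d+1}.$$

The letters $c$ and $C$ denote positive constants that depend only on the number of goods and may change from line to line.

For a set $A$ of observations and $t\in A$, let

$$N(t,A)=\{s_t\in\Delta^k:\ p_v\cdot q_t>1\text{ for all }v\in A\setminus\{t\}\}.$$

This convex set consists of the choices at $t$ that no other budget in $A$ can afford. For a permutation $\sigma$ of the observations, define the *box*

$$B_\sigma=\big\{\mathbf s:\ s_{\sigma(j)}\in N\big(\sigma(j),\{\sigma(j),\dots,\sigma(T)\}\big)\text{ for all }j\le T\big\}.$$

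In this box, $v\,R\,t$ with $v\ne t$ forces $v$ to come before $t$ in the ranking $\sigma$. Hence $R$ has no cycles through distinct observations, and $B_\sigma\subseteq\Omega_{\rm GARP}$.

Finally, put $\pi(p)=\prod_i p_i$. If $\theta_0,\dots,\theta_k$ are independent exponential variables with rates $p_{t,0},\dots,p_{t,k}$, then the bundle $\theta/(p_t\cdot\theta)$ has uniform shares. Therefore

$$\phi(N(t,A))=\int_{\mathbb R^d_+}\mathbb 1\big[\theta\cdot p_t<\theta\cdot p_v\text{ for all }v\in A\setminus\{t\}\big]\ \pi(p_t)\,e^{-\theta\cdot p_t}\,d\theta. \tag{1}$$

Integrating out the length of $\theta$ shows that the *ray* $r_t=q_t/\sum_i q_{t,i}\in\Delta^k$ has the following density with respect to $\phi$:

$$\pi(p_t)\,(p_t\cdot r)^{-d}. \tag{2}$$

## 3 The strictest design for GARP

Our main result holds for every design.

**Theorem 1.** *For every $T\ge2$ and every design, there is a permutation $\sigma$ such that*

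$$\mu(\Omega_{\rm GARP})\ \ge\ \mu(B_\sigma)\ \ge\ \exp\big(-\beta\,T\ln T-C\,T\sqrt{\ln T}\big).$$

By (1), choosing $\sigma$ amounts to removing the price vectors one by one from their convex hull. The volume of the box is the product of the sizes of their normal cones at the moment of removal. For a finite set $A\subset\mathbb R^d$ and $x\in A$, we measure the normal cone by

$$\omega(x,A)=\operatorname{vol}\{\theta\in[1,2]^d:\ \theta\cdot x>\theta\cdot x'\text{ for all }x'\in A\setminus\{x\}\}.$$

**Theorem 2.** *Let $n\ge2$ and let $X\subset\mathbb R^d$ have at most $n$ points. There is a set $D\subseteq X$ with $|D|\le |X|/\ln n$ such that every non-empty $A\subseteq X\setminus D$ contains a point $x$ with*

$$\omega(x,A)\ \ge\ n^{-\beta}e^{-C\sqrt{\ln n}}.$$

The deletion cannot be avoided. If $X$ consists of $n$ equally spaced points on a circle, then $\omega(x,X)=O(1/n)$ for every $x$. Theorem 2 is proved in Appendices A and B, and Theorem 1 is deduced from it in Appendix C.

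**Idea of the proof** Let $\delta=n^{-1/(d+1)}$. Using optimal transport, we repeatedly split the points into groups, and give each group a region of directions whose volume $v$ is proportional to its size $nv$. We keep every region at least about $\delta$ thick, and translate all regions by one random vector. Given $A$, we follow a chain of regions in which the maximisers over $A$ belong to the corresponding group.

If the chain reaches a very small group, some point has a cone of size about $\delta^{d-1}$. If it stops earlier, we show that the region is only about $\delta$ thick, so that it spans a cone of size about $v/\delta$. We also show that only about $nv\delta$ points compete for this cone. One of them then receives about $1/(n\delta^2)$. Both outcomes equal $n^{-\beta}$.

**Sharpness** Call a design *$j$-spread* if its price vectors lie in $[1,2]^d$ and no convex set of volume at most $1/T$ contains more than $j$ of them.

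**Theorem 3.** *For a $j$-spread design, the probability that no pair of observations satisfies both $t\,P\,v$ and $v\,P\,t$ is at most $(C\,j\,T^{-\beta})^T$. If the prices are independent draws from a fixed bounded density on $[1,2]^d$, then the design is $\lceil\ln T\rceil$-spread with probability tending to one.*

The proof is in Appendix D. As GARP excludes such pairs, Theorems 1 and 3 give the following.

**Corollary 1.** *For fixed $k$,*

$$\ln\mu^*_{\rm GARP}(T)=-\frac{k}{k+2}\,T\ln T+O\big(T\sqrt{\ln T}\big).$$

*With probability tending to one, the random designs of Theorem 3 attain this value up to the error term.*

We do not determine the true order of the second term. The constants are not explicit, so the corollary describes large $T$.

## 4 Other revealed preference tests

**WARP** This test requires $q_t=q_v$ whenever $t\,R\,v$ and $v\,R\,t$ (Samuelson, 1938). Every box $B_\sigma$ lies in $\Omega_{\rm WARP}$, and WARP excludes the pairs in Theorem 3. Hence Theorem 1 and Corollary 1 hold for WARP as well.

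**HARP** Homothetic utility maximisation is characterised by the requirement that

$$(p_{t_1}\cdot q_{t_2})(p_{t_2}\cdot q_{t_3})\cdots(p_{t_m}\cdot q_{t_1})\ge1$$

along every cycle of distinct observations (Varian, 1983).

**Quasi-linear** As in Demuynck (2021), we apply the test of Brown and Calsamiglia (2007) to normalised prices. It then requires that, along every cycle,

$$(p_{t_1}\cdot q_{t_2}-1)+(p_{t_2}\cdot q_{t_3}-1)+\dots+(p_{t_m}\cdot q_{t_1}-1)\ge0.$$

Since $\ln x\le x-1$, we have $\Omega_{\rm HARP}\subseteq\Omega_{\rm QLRP}$. For these two tests the design problem has an exact solution.

**Theorem 4.** *For all $k\ge1$ and $T\ge1$,*

$$\mu^*_{\rm HARP}(T)=\mu^*_{\rm QLRP}(T)=\frac1{T!}.$$

To see why, hide which ray was chosen from which budget, and let a statistician guess the matching by maximum likelihood. It turns out that HARP holds exactly when the true matching maximises the likelihood, and the statistician cannot do worse than a blind guess. Appendix E gives the details. The link between HARP and optimal matching with a logarithmic cost is known (Kolesnikov, Kudryavtseva, and Nagapetyan, 2013). Permuting choices across budgets underlies the test of Cherchye, Demuynck, De Rock, and Lanier (2021). What we add is that, by (2), this cost is the negative log-likelihood of the Bronars model, up to scale and a constant.

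## 5 Illustration

Take two goods and the prices $p_1=(1,1+\eta)$ and $p_2=(1+\eta,1)$, with $\eta>0$. The case $\eta=1/2$ is the running example of Demuynck (2021). GARP fails exactly when both $s_{1,0}$ and $s_{2,1}$ are below $1/(2+\eta)$. As $\eta\to0$, the equal-shares dataset approaches the violating region, so every consistent product of equal balls centred there shrinks to a point. The box that ranks observation 1 first does not shrink. It equals $\{s_{1,0}>1/(2+\eta)\}$ and has volume above $1/2$ for all $\eta$.

Table 1 compares the tests when $T$ is large and each is run on its own best design.

| Number of goods | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| WARP and GARP | 1/3 | 1/2 | 2/3 | 9/11 |
| HARP and QLRP | 1 | 1 | 1 | 1 |

Table 1: The limit of $-\ln\mu^*(T)/(T\ln T)$

The bounds also apply to the splitting method, which Demuynck (2021) uses to write a small area as a product of conditional probabilities. If each factor is at most $1/2$, then no design needs more than $(\beta+o(1))\,T\log_2T$ factors for GARP, or more than $\log_2 T!$ factors for HARP. In his example with ten observations and five goods, none of 100,000 random datasets satisfied HARP. Theorem 4 shows that the area is nevertheless at least $1/10!\approx2.76\times10^{-7}$, whichever prices were drawn.

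## A Splitting points and directions

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. We write an ellipsoid as $o+K$, where $K$ is centred at the origin. The support function $h_K(u)=\max_{y\in K}y\cdot u$ is a norm, and its minimum over unit vectors is the shortest semi-axis of $K$.

We use two classical results (see Schneider, 2014). By John's theorem, every convex body $S$ has a *John ellipsoid* $o+J$ with $o+J\subseteq S\subseteq o+dJ$. By Blaschke's selection theorem, the convex bodies inside a fixed ball form a totally bounded set for the distance $\operatorname{vol}(S\triangle S')$. We also use the following fact, which is clear for $J=\mathbb B$ and hence true for every centred ellipsoid $J$.

**(H)** A closed half-space that meets $o+aJ$ contains a translate of $\frac a2J$ that lies in $o+2aJ$.

**Lemma 1.** *Let $S,S'$ be convex bodies of the same volume $v$, with $\operatorname{vol}(S\cap S')\ge(8d)^{-d}v$. If $o+J$ is the John ellipsoid of $S$, then $S'\subseteq o+CJ$.*

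*Proof.* After an affine map, $o+J=\mathbb B$. Then $S\cap S'$ is a convex subset of $d\mathbb B$ with volume at least $c$. Its John ellipsoid has volume at least $c$ and semi-axes at most $d$, so it contains a ball of radius $c$. If $S'$ has a point at distance $\ell$ from the centre of this ball, convexity gives $v\ge c\ell$. Since $v\le\operatorname{vol}(d\mathbb B)$, we get $\ell\le C$. $\square$

The next lemma combines the equal-volume partitions of Aurenhammer, Hoffmann, and Aronov (1998) with a comparison of overlapping caps, in the spirit of Bárány and Larman (1988). It is essential that the family does not depend on $z$ or $A$.

**Lemma 2.** *Let $Y\subset\mathbb R^d$ be finite, let $S$ be a convex body and let $1\le M\le|Y|$. There is a finite family of pairs $(\Gamma,E)$, with $\Gamma\subseteq Y$ and $E\subseteq S$ an ellipsoid, such that:*

1. *$|\Gamma|\le C|Y|/M$ and $\operatorname{vol}E\ge c\operatorname{vol}S/M$ for every pair;*
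2. *each point of $Y$ belongs to $\Gamma$ for at most $C$ pairs;*
3. *for every $z\in\mathbb R^d$ and every non-empty $A\subseteq Y$, there are a pair $(\Gamma,E)$ and a point $t\in A$ such that $\Gamma$ contains every $x\in A$ that satisfies $\theta\cdot x\ge\theta\cdot t$ for some $\theta\in z+E$.*

*Proof.* For $b\in\mathbb R^Y$, let $f_b(y)=\max_{x\in Y}(x\cdot y+b_x)$. The convex function

$$b\mapsto\int_Sf_b(y)\,dy-\frac{\operatorname{vol}S}{|Y|}\sum_x b_x$$

is differentiable, because ties occur on a null set. It is unchanged when a constant is added to all $b_x$, and it is coercive on $\{\sum_x b_x=0\}$. Fix a minimiser and write $f=f_b$. The first order conditions say that each cell $W_x=\{y\in S: x\cdot y+b_x=f(y)\}$ has volume $\operatorname{vol}S/|Y|$. Distinct cells overlap in null sets.

The volume of $\{y\in S: f(y)-x\cdot y-b_x\le h\}$ is continuous in $h\ge0$, since the level sets of a convex function above its minimum are null. It increases from $\operatorname{vol}S/|Y|$ to $\operatorname{vol}S$. We can therefore choose $h_x\ge0$ such that, with $g_x(y)=x\cdot y+b_x+h_x$, the convex body

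$$S_x=\{y\in S:\ g_x(y)\ge f(y)\}\supseteq W_x$$

has volume $v=\operatorname{vol}S/M$. Let $o_x+J_x$ be its John ellipsoid, and put $\varepsilon=(8d)^{-d}$. Then $\operatorname{vol}(\frac18J_x)\ge\varepsilon v$.

Take a maximal set $Y_0\subseteq Y$ with $\operatorname{vol}(S_u\triangle S_{u'})\ge\varepsilon v$ for all distinct $u,u'\in Y_0$. For $u\in Y_0$, define the pair

$$\Gamma_u=\{x\in Y:\operatorname{vol}(S_x\cap S_u)\ge\varepsilon v\},\qquad E_u=o_u+\tfrac14J_u.$$

If $x\in\Gamma_u$, then Lemma 1 gives $W_x\subseteq o_u+CJ_u$. Comparing volumes yields $|\Gamma_u|\operatorname{vol}S/|Y|\le Cv$. As $\operatorname{vol}E_u\ge\varepsilon v$, this proves part 1.

For fixed $x$, Lemma 1 also places every $S_u$ with $x\in\Gamma_u$ inside $o_x+CJ_x$. Map $o_x+J_x$ affinely to $\mathbb B$. These bodies then lie in a fixed ball and are at mutual distance at least $\varepsilon\operatorname{vol}\mathbb B$. Total boundedness gives part 2.

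For part 3, let $t$ minimise $g_x(-z)$ over $x\in A$. By maximality, there is a $u\in Y_0$ with $\operatorname{vol}(S_t\triangle S_u)<\varepsilon v$. We claim that

$$o_u+\tfrac12J_u\subseteq S_t.$$

Otherwise some closed half-space meets the left-hand side and misses $S_t$. By (H), the set $S_u\setminus S_t$ would then contain a translate of $\frac14J_u$, whose volume exceeds $\varepsilon v$.

Now let $x\in A$ and $y\in E_u$ satisfy $(z+y)\cdot(x-t)\ge0$. Then

$$g_x(y)-g_t(y)=(z+y)\cdot(x-t)+g_x(-z)-g_t(-z)\ge0.$$

So $H=\{g_x\ge g_t\}$ is a closed half-space that meets $E_u$, or else all of $\mathbb R^d$. On $S_t\cap H$ we have $g_x\ge g_t\ge f$, and hence $S_t\cap H\subseteq S_x$. It follows that $S_x\cap S_u$ contains $H\cap(o_u+\frac12J_u)$. By (H), this set contains a translate of $\frac18J_u$. Thus $x\in\Gamma_u$. $\square$

The ellipsoids in Lemma 2 may be very thin. We now thicken them and describe what happens when this lets in a point from outside $\Gamma$.

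For $U\subseteq\mathbb R^d$, let $V_A(U)$ be the set of points that maximise $\theta\cdot x$ over $x\in A$ for some $\theta\in U$. Call two distinct points $x,x'$ *$\tau$-tied at $\theta$* if

$$|\theta\cdot(x-x')|\le\tau\|x-x'\|.$$

**Lemma 3.** *There are constants $c_1\le1\le C_1$, depending only on $d$, with the following property. Let $Y\subset\mathbb R^d$ be finite, let $1\le M\le|Y|$, and let $o+K$ be an ellipsoid with $K\supseteq r\mathbb B$, where $r>0$. There is a finite family of children $(\Gamma,o'+K')$, with $\Gamma\subseteq Y$ and $o'+K'\subseteq o+K$, such that:*

1. *$|\Gamma|\le C_1|Y|/M$, $\operatorname{vol}K'\ge c_1\operatorname{vol}K/M$ and $K'\supseteq c_1r\mathbb B$;*
2. *each point of $Y$ belongs to at most $C_1$ children;*
3. *for every $z$ and every non-empty $A\subseteq Y$, at least one of the following holds.*

   *(a) Some child satisfies $V_A(z+o'+K')\subseteq\Gamma$.*

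   *(b) The shortest semi-axis of $K$ is at most $C_1Mr$. Moreover, there are points $t,w\in A$ and an ellipsoid $U\subseteq z+o+K$ with $\operatorname{vol}U\ge c_1\operatorname{vol}K/M$, such that every point of $V_A(U)$ is $C_1Mr$-tied at $z+o$ with $t$ or with $w$.*

*Proof.* Apply Lemma 2 with $S=o+\frac12K$, and put $\rho=r/2$. For each pair $(\Gamma,E)$, write $E=m+J$, and let $L$ be the centred ellipsoid with

$$h_L(u)^2=h_J(u)^2+\rho^2\|u\|^2.$$

Then $J\cup\rho\mathbb B\subseteq L\subseteq J+\rho\mathbb B$, so that $m+L\subseteq o+K$. By symmetry, $L\subseteq K$. In coordinates where $K$ is the unit ball, the semi-axes of $L$ are at most one and their product is at least $c/M$. Hence

$$K\subseteq CM\,L. \tag{3}$$

Let $a_0,\dots,a_d$ be the vertices of a regular simplex centred at the origin with circumradius $1/4$. Its inradius is $2\kappa$, where $\kappa=1/(8d)$. If each vertex is moved by at most $\kappa$, the convex hull still contains $\kappa\mathbb B$. Write $L=\Lambda\mathbb B$ with $\Lambda$ linear. The children that come from $(\Gamma,E)$ are

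$$(\Gamma,\ m+\Lambda a_i+\kappa L),\qquad i=0,\dots,d.$$

Their ellipsoids lie in $m+\frac12L$. Parts 1 and 2 follow from Lemma 2.

For part 3, take the pair $(\Gamma,E)$ and the point $t$ given by Lemma 2. Note that $t\in\Gamma$, and put $\bar\theta=z+m$. Suppose that (a) fails. For each $i$ there are then a direction $\theta_i\in\bar\theta+\Lambda a_i+\kappa L$ and a point $w_i\in A\setminus\Gamma$ that maximises $\theta_i\cdot x$ over $A$. Let $u_i=w_i-t\neq0$. Since $w_i\notin\Gamma$, Lemma 2 gives

$$\bar\theta\cdot u_i+h_J(u_i)<0.$$

Since $\theta_i\in\bar\theta+\frac12L$, it follows that

$$0\le\theta_i\cdot u_i\le\bar\theta\cdot u_i+\tfrac12h_J(u_i)+\tfrac12\rho\|u_i\|\le\tfrac12\big(\rho\|u_i\|-h_J(u_i)\big).$$

In particular $h_J(u_i)\le\rho\|u_i\|$, and therefore

$$h_L(u_i)\le2\rho\|u_i\|,\qquad|\bar\theta\cdot u_i|\le\rho\|u_i\|,\qquad\theta_i\cdot u_i\le\rho\|u_i\|. \tag{4}$$

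Let $w$ be the point $w_i$ farthest from $t$, and let $\ell=\|w-t\|$. By (4), the convex function $F(\theta)=\max_{x\in A}\theta\cdot(x-t)$ is at most $\rho\ell$ at every $\theta_i$. It is thus at most $\rho\ell$ on their convex hull, which contains $\bar\theta+\kappa L$.

Take $U=\bar\theta+\frac\kappa2L$, which has volume at least $c\operatorname{vol}K/M$. For $x\in V_A(U)$ and $u=x-t$, we have

$$\bar\theta\cdot u+\kappa\,h_L(u)\le\rho\ell\qquad\text{and}\qquad\bar\theta\cdot u+\tfrac\kappa2\,h_L(u)\ge0.$$

Hence $h_L(u)\le2\rho\ell/\kappa$ and $|\bar\theta\cdot u|\le\rho\ell$. By (4), these two bounds also hold for $u=w-t$. Using (3) and $m-o\in K$, we obtain, for all these vectors $u$,

$$h_K(u)\le CMr\ell,\qquad|(z+o)\cdot u|\le|\bar\theta\cdot u|+h_K(u)\le CMr\ell.$$

The first inequality, with $u=w-t$, bounds the shortest semi-axis of $K$. The second shows that, for $x\in V_A(U)$, both $|(z+o)\cdot(x-t)|$ and $|(z+o)\cdot(x-w)|$ are at most $CMr\ell$. Finally, $x$ is at distance at least $\ell/2$ from $t$ or from $w$, and it is $CMr$-tied with that point. This proves (b). $\square$

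## B Proof of Theorem 2

The numbers $\omega(x,A)$ sum to one over $x\in A$. For bounded $n$, the result therefore holds with $D=\emptyset$ and a large constant. Assume that $n$ is large, and put

$$M=e^{\sqrt{\ln n}},\qquad\delta=n^{-1/(d+1)}\le\tfrac1{10}.$$

**The tree** We build a tree whose nodes are pairs $(Y,o+K)$. The root is $(X,\frac1{10}\mathbb B)$. A node with $|Y|<M$ is a leaf. Any other node, at depth $i$, receives the children of Lemma 3 with $r=c_1^i\delta$. By induction, a node at depth $i$ satisfies

$$|Y|\le n(C_1/M)^i,\qquad\operatorname{vol}K\ge c\,(c_1/M)^i,\qquad K\supseteq c_1^i\delta\,\mathbb B,$$

and each point belongs to at most $C_1^i$ nodes of that depth. For large $n$ we have $C_1\le\sqrt M$, so the depth is at most $2\sqrt{\ln n}$.

Let $G=e^{\gamma\sqrt{\ln n}}$, where $\gamma$ is a large constant depending only on $d$. Then $G\ge\max\{C_1M,\ M/c_1,\ 2\ln n\}$, each point belongs to at most $G$ nodes, and every node satisfies

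$$\operatorname{vol}K\ge\frac{|Y|}{Gn},\qquad K\supseteq\frac\delta G\,\mathbb B. \tag{5}$$

**The deleted points** The tree has been built without reference to $z$. Now draw $z$ uniformly from $[1.1,1.4]^d$. All the sets $z+o+K$ then lie in $[1,\frac32]^d$. Every unit vector $u$ has a coordinate of absolute value at least $d^{-1/2}$. Hence, for every node and every $\tau>0$,

$$\Pr\big(|(z+o)\cdot u|\le\tau\big)\le C\tau\le G\tau. \tag{6}$$

For each node, fix a unit vector $u_K$ along the shortest axis of $K$. Put $x$ in $D$ if, for some node with $x\in Y$, one of the following occurs:

- $|(z+o)\cdot u_K|\le G^{-4}$;
- $x$ is $G\delta$-tied at $z+o$ with more than $G^5\delta|Y|$ points of $Y$.

By (6), the first event has probability at most $G^{-3}$. The expected number of ties in the second is at most $G^2\delta|Y|$, so Markov's inequality gives the same bound. The expected size of $D$ is thus at most $2G^{-2}|X|\le|X|/\ln n$. Fix a $z$ for which $|D|\le|X|/\ln n$.

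**Finding a large cone** Let $A\subseteq X\setminus D$ be non-empty. We walk down the tree while maintaining

$$V_A(z+o+K)\subseteq Y,$$

which holds at the root. At a node that is not a leaf, apply Lemma 3 to the set $A'=V_A(z+o+K)$. The sets $A$ and $A'$ have the same maximisers in every direction of $z+o+K$. In case (a) we can therefore move to a child. The walk ends at a leaf or in case (b).

For an ellipsoid $U\subseteq[1,\frac32]^d$, let $\hat U=\bigcup_{1\le\lambda\le4/3}\lambda U$, where the dilations are about the origin. Then $\hat U\subseteq[1,2]^d$ and $V_A(\hat U)=V_A(U)$. Since almost every direction has a unique maximiser,

$$\max_{x\in A}\omega(x,A)\ge\frac{\operatorname{vol}\hat U}{|V_A(U)|}. \tag{7}$$

Suppose that the walk ends at a leaf. By (5), we can take for $U$ the ball of radius $\delta/G$ around $z+o$. Then $\operatorname{vol}\hat U\ge c(\delta/G)^{d-1}$ and $|V_A(U)|\le|Y|\le G$. So (7) is at least $c\,G^{-d}\delta^{d-1}$.

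Suppose instead that it ends in case (b), with ellipsoid $U$ and points $t,w$. These points lie in $Y\setminus D$, so

$$|V_A(U)|\le2G^5\delta|Y|\qquad\text{and}\qquad|\zeta|>G^{-4},\quad\text{where }\zeta=(z+o)\cdot u_K.$$

The shortest semi-axis of $K$ is at most $G\delta$. For $1\le\lambda\le\frac43$, the set $\lambda U$ thus lies in the slab $|\theta\cdot u_K-\lambda\zeta|\le\frac43G\delta$. Values of $\lambda$ that are $3G^5\delta$ apart give disjoint slabs, and $[1,\frac43]$ contains at least $1/(9G^5\delta)$ such values. By (5), $\operatorname{vol}U\ge|Y|/(G^2n)$. So (7) is at least

$$\frac{|Y|}{G^2n}\cdot\frac1{9G^5\delta}\cdot\frac1{2G^5\delta|Y|}=\frac{1}{18\,G^{12}\,n\delta^2}.$$

Since $\delta^{d-1}=1/(n\delta^2)=n^{-\beta}$, both cases give the required bound. $\square$

## C Proof of Theorem 1

Two things remain to be dealt with. Prices may range over many orders of magnitude, and the deleted observations must also be ranked.

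For $m\in\mathbb Z^d$, let $p_t^m=(e^{-m_i}p_{t,i})_i$. This is a change of units, so it leaves the sets $N(t,A)$ unchanged. Let

$$I_m=\big\{t:\ p_t^m\in[(6d)^{-d},\,6d]^d\big\}.$$

Each observation belongs to at most $C$ of these sets. Apply Theorem 2, with $n=T$, to each set $\{-p_t^m:t\in I_m\}$. Let $D$ consist of all observations that are deleted at least once. Then $|D|\le CT/\ln T$. Write $a=T^{-\beta}e^{-C\sqrt{\ln T}}\le1$ for the bound in Theorem 2.

We claim that every non-empty set $A$ of observations contains either

- an observation $t$ with $\phi(N(t,A))\ge ca$, or
- an observation $t\in D$ with $\phi(N(t,A))\ge ca/T$.

To prove this, let $u$ minimise $\pi(p_u)$ over $A$. This is the budget that a consumer with equal Cobb–Douglas shares ranks first. Choose $m$ such that $p_u^m\in[1,e)^d$. Let $\theta\in[1,2]^d$ and let $v$ minimise $\theta\cdot p_v^m$ over $A$. Every coordinate of $p_v^m$ is at most $\theta\cdot p_u^m\le6d$, and $\pi(p_v^m)\ge\pi(p_u^m)\ge1$. Hence $v\in I_m$.

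For $v\in A\cap I_m$, let $\omega_v$ be the volume of the set of $\theta\in[1,2]^d$ at which $v$ is the unique minimiser over $A$. These volumes sum to one. In the new units, the density in (1) is bounded below on $[1,2]^d$, so that

$$\phi(N(v,A))\ge c\,\omega_v.$$

If the volumes $\omega_v$ with $v\in D$ sum to at least $a/2$, then one of them is at least $a/(2T)$ and the claim holds. Otherwise $A'=(A\cap I_m)\setminus D$ is non-empty. By Theorem 2, some $t\in A'$ is the unique minimiser over $A'$ on a set of volume at least $a$. At almost every point of this set, the minimiser over $A$ is either $t$ or an element of $D$. Thus $\omega_t\ge a/2$, which proves the claim.

Starting from all observations, use the claim repeatedly to choose $\sigma(1),\sigma(2),\dots$, each time removing the chosen observation. The second alternative is used at most $|D|$ times. Therefore

$$\mu(B_\sigma)\ge(ca)^T\,T^{-|D|}\ge(ca)^Te^{-CT},$$

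which is the stated bound. $\square$

## D Proof of Theorem 3

We describe an observation by the bounded variables

$$x=(p_i-p_0)_{1\le i\le k},\qquad y=p_0,\qquad\xi=(r_i)_{1\le i\le k},$$

where $p$ is its price vector and $r$ is its ray. The map $p\mapsto(x,y)$ is linear and preserves volume, and $p_v\cdot r_t=y_v+x_v\cdot\xi_t$.

For two observations $t,v$, let $\Delta$ denote the value at $v$ minus the value at $t$, and let a bar denote their average. Put $m=\Delta y+\bar\xi\cdot\Delta x$. Then $v\,P\,t$ means $m<\frac12\Delta\xi\cdot\Delta x$, and $t\,P\,v$ means $-m<\frac12\Delta\xi\cdot\Delta x$. Call a dataset *admissible* if no pair satisfies both. In an admissible dataset,

$$\Delta\xi\cdot\Delta x\le2|m|\quad\text{for all pairs}. \tag{8}$$

**Labels** We use the coordinate $x-\xi$, following the device of Minty (1962) for monotone maps. For $\delta=2^{-i}$, the *label* of an observation at scale $\delta$ is the triple $(u,w,\hat x)$, where

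- $u$ is $x-\xi$ rounded down to $\delta\mathbb Z^k$;
- $w$ is $y+\frac12\|x-u\|^2$ rounded down to $\delta^2\mathbb Z$;
- $\hat x$ is $x$ rounded down to $\delta\mathbb Z^k$.

The pair $(u,w)$ takes at most $C\delta^{-(k+2)}$ values. Suppose that two observations of an admissible dataset share this pair. Both have $\xi=x-u+O(\delta)$. Hence $\Delta\xi=\Delta x+O(\delta)$ and

$$m=\Delta\big(y+\tfrac12\|x-u\|^2\big)+O(\delta\|\Delta x\|).$$

Now (8) gives $\|\Delta x\|^2\le2\delta^2+C\delta\|\Delta x\|$, so that $\|\Delta x\|\le C\delta$. An admissible dataset therefore uses at most $C\delta^{-(k+2)}$ labels at scale $\delta$.

Next, a label at scale $\delta$ leaves at most $C$ possibilities for the label $(u',w',\hat x')$ at scale $\delta/2$. This is clear for $u'$ and $\hat x'$. Given $u'$, the difference $\frac12\|x-u'\|^2-\frac12\|x-u\|^2$ is affine in $x$ with gradient $O(\delta)$, and $x$ is known up to $O(\delta)$. So $w'$ is known up to $O(\delta^2)$.

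The set of labels used at scale $\delta$ thus leaves at most $\exp(C\delta^{-(k+2)})$ possibilities for the set used at scale $\delta/2$. Fix the scale with $T\le\delta^{-(k+2)}<2^{k+2}T$, and multiply over all coarser scales. We find that admissible datasets give rise to at most $e^{CT}$ sets of labels at this scale, each with at most $CT$ elements.

**Probability** Fix one such set. A label confines $x$ to a cube of side $\delta$, and confines $y$ to within $C\delta^2$ of an affine function of $x$. The compatible prices thus lie in a convex set of volume at most $C\delta^{k+2}\le C/T$. Cutting this set by parallel hyperplanes into pieces of volume at most $1/T$ shows that at most $Cj$ observations can carry the label.

A label also determines $\xi$ up to $O(\delta)$. As the density (2) is at most $2^d$, each compatible observation carries the label with probability at most $C\delta^k$. Let $\alpha_t$ be the probability that the label of observation $t$ lies in the fixed set. Then $\sum_t\alpha_t\le CTj\delta^k$. By independence and the inequality of arithmetic and geometric means, all labels lie in the set with probability

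$$\prod_t\alpha_t\le(Cj\delta^k)^T\le(CjT^{-\beta})^T.$$

Summing over the $e^{CT}$ sets proves the first statement.

**Random designs** In this paragraph $C$ may depend on the density. Let $j=\lceil\ln T\rceil>d$. The prices are almost surely in general position. Suppose that a convex set of volume at most $1/T$ contains $j+1$ of them. Among these, choose $d+1$ that span a simplex of largest volume. The other $j-d$ have all barycentric coordinates at most one with respect to this simplex. They therefore lie in a simplex of volume at most $d^d/T$ that is determined by the first $d+1$. The probability that such a configuration exists is at most

$$T^{d+1}\binom T{j-d}\Big(\frac CT\Big)^{j-d}\le\frac{T^{d+1}C^{j-d}}{(j-d)!},$$

which tends to zero. $\square$

## E Proof of Theorem 4

By (2), the rays $\mathbf r=(r_t)_{t\le T}$ have density

$$g(\mathbf r)=\prod_t\frac{\pi(p_t)}{(p_t\cdot r_t)^d}$$

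with respect to $\phi^T$. Write $\mathbf r_\sigma=(r_{\sigma(t)})_{t\le T}$ and $g^*(\mathbf r)=\max_\sigma g(\mathbf r_\sigma)$.

Every permutation is a product of disjoint cycles, and $p_t\cdot q_t=1$. So HARP holds if and only if $\prod_tp_t\cdot q_{\sigma(t)}\ge1$ for all $\sigma$. As $q_t=r_t/(p_t\cdot r_t)$, this reads

$$\prod_tp_t\cdot r_{\sigma(t)}\ge\prod_tp_t\cdot r_t\quad\text{for all }\sigma,$$

that is, $g(\mathbf r)=g^*(\mathbf r)$. Both $g^*$ and $\phi^T$ are invariant under permutations of the rays. Hence

$$T!\,\mu(\Omega_{\rm HARP})=\int g^*(\mathbf r)\sum_\sigma\mathbb 1\big[g(\mathbf r_\sigma)=g^*(\mathbf r)\big]\,d\phi^T\ \ge\ \int g^*\,d\phi^T\ \ge\ \int g\,d\phi^T=1.$$

For every design, we conclude that $\mu(\Omega_{\rm QLRP})\ge\mu(\Omega_{\rm HARP})\ge1/T!$.

For the converse, take $p_t=(1+\varepsilon t,1,\dots,1)$ with $\varepsilon>0$. On cycles of length two, QLRP requires $(p_t-p_v)\cdot(q_t-q_v)\le0$. For this design, it follows that

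$$\frac{s_{1,0}}{1+\varepsilon}\ge\frac{s_{2,0}}{1+2\varepsilon}\ge\dots\ge\frac{s_{T,0}}{1+T\varepsilon}.$$

The shares $s_{t,0}$ are independent and have the same continuous distribution. By dominated convergence, the probability of this event tends to $1/T!$ as $\varepsilon\to0$. Thus $\mu^*_{\rm HARP}(T)\le\mu^*_{\rm QLRP}(T)\le1/T!$. $\square$
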